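# Barycentric Poles in AR(1) Mixtures: The Resolution Limit, a Universal Law of Spurious Poles, and the Cost of a Narrow Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2025) fits a nonnegative mixture of AR(1) spectra by a sieve–Whittle criterion and proves that local barycenters of the fitted measure are consistent for separated poles. We determine how far this result can be improved. The series is Gaussian, the sieve has a fixed boundary, and the truth has finitely many interior poles with weights bounded below. For a grid of mesh $o(T^{-1/4})$ we prove: (i) a *sharp resolution limit*: without a penalty or knowledge of the order, the fit recovers an evenly spaced cluster of $m\ge2$ poles when the spacing is of larger order than $T^{-1/(4m-2)}$, and no estimator that knows the order can uniformly improve this threshold; (ii) a *universal law*: above the threshold, the rescaled spurious part of the fit has a limit that does not depend on the true parameters; and (iii) *exact inefficiency*: at a fixed truth the barycentric estimates are root-$T$ consistent with a non-Gaussian limit, and their asymptotic mean squared errors grow like $\varepsilon^{-1}$ for poles and $\varepsilon^{-3}$ for weights as the window radius $\varepsilon$ decreases. An AR(1)-plus-noise example shows that the mesh exponent $1/4$ is sharp.

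## 1 Introduction

In a sum of independent AR(1) series, each pole names a time scale and each weight gives its share of the variance. Xu (2025) estimates both in two stages. The Whittle criterion is first minimized over all probability measures on a grid of poles. The fitted mass in a window around each true pole is then summed and averaged. Theorem 4.1 and Corollary 4.3 of that paper show that these *barycentric* estimates are consistent when the poles and windows are fixed and the mesh tends to zero. They give no rate.

**This paper.** We ask how close the poles can be, how accurate the barycenters are, and how coarse the grid can be. Throughout, the series is Gaussian, the sieve boundary is fixed, and the true poles are interior with weights bounded below. Items 1–3 assume mesh $o(T^{-1/4})$.

**Contributions.**

1. **The resolution limit.** One explicit quantity $\Lambda_T$ governs localization. For an evenly spaced cluster of $m$ poles with spacing $\tau$, and any other poles well separated, $\Lambda_T\asymp\sqrt T\,\tau^{2m-1}$. If $\Lambda_T\to\infty$, the fit represents each pole by at most two adjacent grid points, at rates that are optimal even when the order is known. If $\Lambda_T$ stays bounded, no estimator recovers the weights uniformly.

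2. **A universal law of spurious poles.** When $\Lambda_T\to\infty$, the rest of the fit, suitably rescaled, converges to the least squares fit of a moment sequence to pure Gaussian noise. The limit does not depend on the number, locations or weights of the true poles.

3. **Exact inefficiency.** At a fixed truth, the barycentric error is asymptotically the efficient Gaussian error plus an independent linear functional of the spurious measure. We find the leading constant of its mean square for narrow windows. For windows that shrink with $T$ but still contain the fitted pole, the limit has no finite mean.

4. **The mesh.** For an AR(1) plus noise and a mesh $\Delta_T\gg T^{-1/4}$, an off-grid pole produces errors of order $\Delta_T^2\gg T^{-1/2}$.

**Interpretation.** The fit matches the low-order moments of the true mixing measure to order $T^{-1/2}$. This alone would allow an isolated pole to split over a distance $T^{-1/4}$, and would resolve $m$ poles only at spacings above $T^{-1/(4m)}$. The better rates hold because a split is a spurious pole that lands on a true one. In the limit the spurious poles are placed without regard to the true ones, so an exact hit has probability zero. Near misses still occur, and they cause the heavy tails.

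**Related work.** The rate $T^{-1/4}$ for overfitted mixtures goes back to Chen (1995). Heinrich and Kahn (2018) found the minimax exponent $1/(4m-2)$ for independent data and obtained pointwise root-$T$ rates by selecting the order. Wu and Yang (2020) attain the minimax exponent by moment methods, and our interpolation arguments are in their style. For nonparametric maximum likelihood in Gaussian and Poisson mixtures with a finite truth, Zhang and Volgushev (2026) obtain the parametric rate for the density and the overfitted rate for the mixing measure.

With deterministic noise, Denoyelle, Duval and Peyré (2017) recover a cluster of positive spikes at noise level $\tau^{2m-1}$, using a penalty and a nondegenerate dual certificate. Duval and Peyré (2017) describe the pairing of adjacent grid points. Batenkov, Goldman and Yomdin (2021) give the optimal error amplification for clusters; our lower bound uses the same perturbation of the top moment. In our setting there is no penalty, spurious atoms do occur, and nondegeneracy is proved rather than assumed. We know of no earlier proof that an unpenalized likelihood fit over all mixing measures attains the known-order rates for merging components.

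The Gaussian power series in our limit is familiar from likelihood ratio tests for overfitted ARMA models (Hannan, 1982; Andrews and Ploberger, 1996; see also Dacunha-Castelle and Gassiat, 1999). Berg and Song (2023) and Song and Berg (2024) prove consistency and finite support for least squares fits of moment sequences to autocovariances.

**Organization.** Section 2 fixes the setting and Section 3 defines the spurious measure. Section 4 gives the resolution limit. Section 5 treats the limit law, the window and the mesh. Proofs are in Appendices A and B.

## 2 Model and estimators

Fix $b=1-\delta_\star\in(0,1)$ and write $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u(\omega)\,d\omega$. For a probability measure $F$ on $[0,b]$, put

$$s_F(\omega)=\int\phi(\rho,\omega)\,dF(\rho),\qquad \phi(\rho,\omega)=\frac{1-\rho^2}{1+\rho^2-2\rho\cos\omega}.$$

We observe $y_1,\dots,y_T$ from a centered stationary Gaussian series with spectral density $s^*/2\pi$, where $s^*=s_{F^*}$.

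**Assumption 2.1** (Finite interior mixture)**.** *For fixed $K\ge1$ and $c_0>0$,*

$$F^*=\sum_{k=0}^K\theta_k\delta_{\rho_k},\qquad \rho_0=0,\quad c_0\le\rho_1<\dots<\rho_K\le b-c_0,\quad \theta_1,\dots,\theta_K\ge c_0 .$$

*Either $\theta_0=0$ for all $T$, and we set $\iota=0$, or $\theta_0\ge c_0$ for all $T$, and we set $\iota=1$.*

The poles and weights may depend on $T$. We call $F^*$ *fixed* if they do not.

The grid $\mathcal G_T$ is a finite subset of $[0,b]$ containing $0$. Its mesh $\Delta_T\to0$ is the largest gap in $\mathcal G_T\cup\{b\}$. We also allow $\mathcal G_T=[0,b]$, with $\Delta_T=0$. The sieve–Whittle estimator $\hat F_T$ is any measurable minimizer, over probability measures on $\mathcal G_T$, of

$$\mathcal L_T(F)=\Big\langle\log s_F+\frac{P_T}{s_F}\Big\rangle,\qquad P_T(\omega)=\frac1T\Big|\sum_{t=1}^Ty_te^{-i\omega t}\Big|^2 .$$

**Window estimates.** For $B_k=[\rho_k-\varepsilon,\rho_k+\varepsilon]$, Xu's estimates are

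$$\hat\theta_k=\hat F_T(B_k),\qquad \hat\rho_k=\hat\theta_k^{-1}\int_{B_k}\rho\,d\hat F_T, \tag{1}$$

with the convention $\hat\rho_k=\rho_k$ if $\hat\theta_k=0$.

**Run estimates.** The windows in (1) are centered at the truth, so we also need a version computed from the data alone. A *run* is a maximal set of consecutive grid points charged by $\hat F_T$, or a single atom if $\mathcal G_T=[0,b]$. A run is *heavy* if its mass to the right of $T^{-1/8}$ exceeds $T^{-1/4}$. Let $\tilde\theta_k$ and $\tilde\rho_k$ be the mass and barycenter of the $k$th heavy run from the left, and zero if there is none.

**Scales.** For $1\le k\le K$ define

$$\tau_k=\min_{0\le j\le K,\ j\ne k}|\rho_k-\rho_j|,\qquad \Pi_k=\prod_{1\le j\le K,\ j\ne k}(\rho_k-\rho_j)^2,\qquad r_k=\frac1{\sqrt T\,\Pi_k},\qquad \Lambda_T=\min_k\frac{\tau_k}{r_k}.$$

**Two polynomials.** Let

$$q(z)=z^\iota\prod_{k=1}^K(z-\rho_k)^2,\qquad n=\deg q=2K+\iota .$$

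Then $q\ge0$ on $[0,b]$, and $q$ vanishes on the support of $F^*$. On the circle $z=e^{i\omega}$, the product $s^*|q|$ is a cosine polynomial of degree at most $K-1+\iota$, bounded away from zero. By the Fejér–Riesz theorem,

$$s^*|q|=|M|^2$$

for a unique real polynomial $M$ of at most that degree with $M(0)>0$ and no zero in the closed unit disc. This is the moving-average polynomial of the series. It depends continuously on the parameters, also when poles merge.

## 3 The spurious measure

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, and put $X(z)=\sum_{j\ge0}\xi_jz^j$ for $|z|<1$. The *spurious measure* $\nu$ is the minimizer, over finite nonnegative measures on $[0,b]$, of

$$\frac12\iint\frac{d\nu(x)\,d\nu(x')}{1-xx'}-\int X\,d\nu. \tag{2}$$

Its law depends only on $b$.

**Proposition 3.1** (Properties of the spurious measure)**.**

*(i) Almost surely $\nu$ exists, has finitely many atoms, and is the only finite nonnegative measure for which*

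$$R(z):=X(z)-\int\frac{d\nu(x)}{1-xz}\quad\text{satisfies}\quad R\le0\ \text{on }[0,b],\qquad R=0\ \text{on }\operatorname{supp}\nu. \tag{3}$$

*Its total mass $|\nu|$ has all moments, and $\mathbb P(\nu=0)>0$.*

*(ii) For each fixed $x\in(0,b)$, $R(x)<0$ almost surely.*

*(iii) The locations and masses $(x,w)$ of the atoms in $(0,b)$ have a positive continuous intensity $\lambda(x,w)\le C\chi(w)$, where $\chi(w)=(1+w)e^{-w^2/2}$. Ordered pairs of distinct such atoms have intensity at most $C\chi(w)\chi(w')$. The event $\nu=w\delta_x$ has a positive density in $(x,w)$.*

We write $\lambda_a(x)=\int_0^\infty w^a\lambda(x,w)\,dw$ for $a>0$. These functions are positive, bounded and continuous. Appendix B gives a series for $\lambda$.

## 4 Support localization at the resolution limit

**Theorem 4.1** (Structure of the fit)**.** *Suppose that Assumption 2.1 holds, $\Lambda_T\to\infty$, and $T^{1/4}\Delta_T\to0$.*

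*(i) With probability tending to one there are exactly $K$ heavy runs, each with at most two points. Moreover,*

$$\tilde\rho_k-\rho_k=O_{\mathbb P}(r_k),\qquad \tilde\theta_k-\theta_k=O_{\mathbb P}(r_k/\tau_k). \tag{4}$$

*(ii) The restriction $\hat F_T^{\rm rest}$ of $\hat F_T$ to the complement of the heavy runs satisfies $\int\rho^\iota\,d\hat F_T^{\rm rest}=O_{\mathbb P}(T^{-1/2})$. The distance from its support to $\{\rho_1,\dots,\rho_K\}$ is bounded away from zero in probability.*

*(iii) In distribution, for the weak topology on finite measures,*

$$\nu_T:=\sqrt T\,\frac{q}{M^2}\,\hat F_T\ \Rightarrow\ \nu .$$

**Corollary 4.2** (Windows and Wasserstein distance)**.** *Under the same assumptions, (4) holds for $(\hat\rho_k,\hat\theta_k)$ whenever $\varepsilon=\varepsilon_T\le\tau_k/2$ and $(r_k+\Delta_T)/\varepsilon_T\to0$. If also $\varepsilon_T\to0$, then $(\hat\rho_k,\hat\theta_k)=(\tilde\rho_k,\tilde\theta_k)$ with probability tending to one. If $F^*$ is fixed, then $W_1(\hat F_T,F^*)=O_{\mathbb P}(T^{-1/2}+\Delta_T)$.*

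The next theorem shows that neither the condition on $\Lambda_T$ nor the rates can be improved.

**Theorem 4.3** (Lower bound with known order)**.** *There is $c_1=c_1(K,b,c_0)>0$ with the following property. For every $T$ and every $F^*$ as in Assumption 2.1, there is a mixture $F^\dagger$ such that:*

*(i) $F^\dagger$ has the same $K$ and $\theta_0$, satisfies Assumption 2.1 with $c_0/2$, and has each $\tau_k$ and $\Pi_k$ within a factor two of its value under $F^*$.*

*(ii) For every $k$ and every estimator $\check\rho_k$,*

$$\max_{F\in\{F^*,F^\dagger\}}\mathbb P_F\big(|\check\rho_k-\rho_k(F)|\ge c_1r_k\min\{1,\Lambda_T\}\big)\ge\tfrac14 .$$

*(iii) If $K\ge2$, then for all estimators $\check\theta_1,\dots,\check\theta_K$,*

$$\max_{F\in\{F^*,F^\dagger\}}\mathbb P_F\Big(\max_k|\check\theta_k-\theta_k(F)|\ge c_1\min\{1,\Lambda_T^{-1}\}\Big)\ge\tfrac14 .$$

**Remark 4.4** (Two close poles)**.** *For two poles at distance $\tau$, the pole error has order $T^{-1/2}\tau^{-2}$ and the weight error has order $T^{-1/2}\tau^{-3}$, provided $\tau\gg T^{-1/6}$. When $\tau=O(T^{-1/6})$, the weights cannot be estimated consistently at both $F^*$ and $F^\dagger$.*

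## 5 The limit law, the window, and the mesh

In this section $F^*$ is fixed. Put $\varepsilon_0=\min\{\tau_1/2,\dots,\tau_K/2,\,b-\rho_K\}$. For $0<\varepsilon<\varepsilon_0$, attach to each coordinate $\eta_i$ of $\eta=(\rho_k,\theta_k)_{1\le k\le K}$ the function

$$g_i(x)=\theta_k^{-1}(x-\rho_k)\mathbf 1_{B_k}(x)\quad\text{if }\eta_i=\rho_k,\qquad g_i(x)=\mathbf 1_{B_k}(x)\quad\text{if }\eta_i=\theta_k .$$

Let $p_i$ be the polynomial of degree less than $n$ that interpolates $g_iM^2$ at the zeros of $q$, with multiplicity. It does not depend on $\varepsilon$. Define

$$h_i^\varepsilon=\frac{g_iM^2-p_i}{q},\qquad h_i^0=-\frac{p_i}{q},\qquad \kappa_k=\frac{M(\rho_k)^2}{\rho_k^\iota\,\Pi_k},$$

filling in removable singularities. The only pole of $h_i^0$ is at $\rho_k$, and partial fractions give

$$h_i^0(x)=\frac{\kappa_k}{\theta_k(\rho_k-x)}\quad\text{if }\eta_i=\rho_k,\qquad h_i^0(x)=-\frac{\kappa_k}{(x-\rho_k)^2}+\frac{\text{const}}{x-\rho_k}\quad\text{if }\eta_i=\theta_k. \tag{5}$$

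The parametric model with $K$ and $\iota$ known has $n-1$ free parameters. Its Fisher information is $\mathcal I=\frac12\langle\partial\log s\,(\partial\log s)'\rangle$. The efficient covariance for $\eta$ is $\Sigma=\dot\eta\,\mathcal I^{-1}\dot\eta'$, where $\dot\eta$ is the Jacobian of $\eta$ in the free parameters.

Write $\hat\eta^\varepsilon$ for the window estimates and $\hat\eta^0$ for the run estimates.

**Theorem 5.1** (Limit law)**.** *Let $F^*$ be fixed as in Assumption 2.1, and let $T^{1/4}\Delta_T\to0$. For $0\le\varepsilon<\varepsilon_0$,*

$$\sqrt T(\hat\eta^\varepsilon-\eta)\ \Rightarrow\ L^\varepsilon:=N+\int h^\varepsilon\,d\nu,$$

*where $N\sim\mathcal N(0,\Sigma)$ is independent of $\nu$. No coordinate of $L^\varepsilon$ is Gaussian. For $\varepsilon>0$,*

$$\lim_{T\to\infty}T\,\mathbb E(\hat\eta_i^\varepsilon-\eta_i)^2=\mathbb E(L_i^\varepsilon)^2>\Sigma_{ii}.$$

**Theorem 5.2** (Cost of a narrow window)**.** *Under the assumptions of Theorem 5.1, as $\varepsilon\downarrow0$,*

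$$\lim_{T\to\infty}T\,\mathbb E(\hat\rho_k-\rho_k)^2\sim\frac{2\kappa_k^2\lambda_2(\rho_k)}{\theta_k^2\,\varepsilon},\qquad \lim_{T\to\infty}T\,\mathbb E(\hat\theta_k-\theta_k)^2\sim\frac{2\kappa_k^2\lambda_2(\rho_k)}{3\,\varepsilon^3}.$$

*For the run estimates, and hence for the shrinking windows of Corollary 4.2, the limit satisfies, as $t\to\infty$,*

$$\mathbb P(|L^0_{\rho_k}|>t)\sim\frac{2\kappa_k\lambda_1(\rho_k)}{\theta_k\,t},\qquad \mathbb P(|L^0_{\theta_k}|>t)\sim2\lambda_{1/2}(\rho_k)\sqrt{\frac{\kappa_k}{t}} .$$

Shrinking windows therefore keep the root-$T$ rate in probability but, by Fatou's lemma, lose it in mean absolute error.

**Proposition 5.3** (The mesh exponent is sharp)**.** *Let $F^*$ be fixed as in Assumption 2.1, and let $0<\varepsilon<\varepsilon_0$. Then $\hat\eta^\varepsilon-\eta=O_{\mathbb P}(T^{-1/2}+\Delta_T^2)$. Suppose further that $K=\iota=1$, $T^{1/4}\Delta_T\to\infty$, and $\operatorname{dist}(\rho_1,\mathcal G_T)\ge\Delta_T/4$. Then for some $c>0$,*

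$$\mathbb P\big(\hat\rho_1-\rho_1\le-c\Delta_T^2,\ \ \hat\theta_1-\theta_1\ge c\Delta_T^2\big)\to1 .$$

## Conclusions

On a fixed boundary and a fine grid, the sieve–Whittle fit localizes interior poles down to the smallest separation at which any method can. Its rates for poles and weights match those available with a known order, but its constants do not. The loss comes from spurious poles, whose limiting law is the same for every truth covered here, and it grows without bound as the window narrows. We have not treated a shrinking boundary or vanishing weights.

## A Proofs for main results

Call $G$ *regular* if it is analytic near the closed unit disc and has real Taylor coefficients $G_j$. Poisson's formula gives $\int G\,dF=\langle s_F\operatorname{Re}G\rangle$. Define

$$\mu_T(g)=\sqrt T\int g\,d(\hat F_T-F^*),\qquad Z_T(G)=\sqrt T\,\langle(P_T-s^*)\operatorname{Re}G\rangle,$$

$$\mathsf B(G,H)=2\langle s^{*2}\operatorname{Re}G\,\operatorname{Re}H\rangle,\qquad d(F)=\max_{j\le n}\Big|\int\rho^j\,d(F-F^*)\Big| .$$

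The variable $Z_T(z^j)$ is the normalized error of the sample autocovariance at lag $j$. Its mean is $O(T^{-1/2})$, uniformly in $j$. Its centered part has the form $T^{-1/2}\sum_{i\le T}a_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$ and $|a_i|\le\|s^*\|_\infty$. Hence

$$\sup_{T,j}\mathbb E|Z_T(z^j)|^p<\infty\qquad\text{for every }p. \tag{6}$$

Suppose the parameters converge. The same representation for finite linear combinations, Lyapunov's theorem and Bartlett's formula show that $(Z_T(z^j))_j$ has a centered Gaussian limit. Its covariance is $\mathsf B$, evaluated at the limiting parameters.

**Lemma A.1** (Division by $q$)**.** *For every probability measure $F$ on $[0,b]$ and every $g\in C^n[0,b]$,*

$$\Big|\int g\,d(F-F^*)\Big|\le C\|g\|_{C^n}\,d(F).$$

*If $F^*$ is fixed, the bound $C_g\,d(F)$ holds for every bounded Borel $g$ that is smooth near the zeros of $q$.*

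*Proof.* Write $g=p+qh$, where $p$ is the Hermite interpolant at the zeros of $q$. Newton's formula bounds the coefficients of $p$ and $\sup|h|$ by $C\|g\|_{C^n}$. In the second case these quantities are finite. Since $q\ge0$ vanishes on the support of $F^*$,

$$\Big|\int qh\,d(F-F^*)\Big|\le\sup|h|\int q\,d(F-F^*)\le C\sup|h|\,d(F).\qquad\square$$

**Lemma A.2** (Moment error)**.** *For large $T$, $d(\hat F_T)\le C(T^{-1/2}\Xi_T+\Delta_T^2)$, where $\Xi_T$ is bounded in every $L^p$.*

*Proof.* Choose $\gamma>0$ so that, for $|\operatorname{Im}\omega|\le\gamma$ and $\rho\in[0,b]$, the kernel $\phi$ is analytic with real part bounded away from zero. By Lemma A.1, $|s_F-s^*|\le Cd(F)$ on this strip. The Fourier coefficients of $1/s_F-1/s^*$ are therefore at most $Ce^{-\gamma|j|}d(F)$. Also $\langle(s_F-s^*)^2\rangle\asymp d(F)^2$, because the moments of $F$ are the Fourier coefficients of $s_F$. Now

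$$\mathcal L_T(F)-\mathcal L_T(F^*)=\Big\langle\frac{s^*}{s_F}-1-\log\frac{s^*}{s_F}\Big\rangle+\Big\langle(P_T-s^*)\Big(\frac1{s_F}-\frac1{s^*}\Big)\Big\rangle .$$

The first term is $\asymp d(F)^2$. The second is at most $CT^{-1/2}\Xi_Td(F)$ in absolute value, where $\Xi_T=\sum_je^{-\gamma j}|Z_T(z^j)|$. By (6), $\Xi_T$ is bounded in every $L^p$.

Split each off-grid atom of $F^*$ between its two grid neighbors, preserving its mean. The resulting measure $F^\circ$ has $d(F^\circ)\le C\Delta_T^2$. The inequality $\mathcal L_T(\hat F_T)\le\mathcal L_T(F^\circ)$ gives the claim. $\square$

The next identity is the reason the limit is universal. It remains valid when poles coincide.

**Lemma A.3** (Orthogonality)**.** *If $H$ and $h$ are regular and $p$ is a real polynomial of degree less than $n$, then*

$$\mathsf B\Big(\frac{qH}{M^2},\frac{p+qh}{M^2}\Big)=\sum_{j\ge0}H_jh_j .$$

*In particular $\mathsf B(qH/M^2,1)=0$, since $\deg M^2<n$.*

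*Proof.* On the unit circle,

$$U:=\frac{s^*q}{M^2}=z^{K+\iota}\,\frac{M(1/z)}{M(z)}\prod_{k=1}^K\frac{z-\rho_k}{1-\rho_kz}.$$

The right side is regular, has modulus one on the circle, and is divisible by $z\prod_k(z-\rho_k)$. With $v=h+p/q$, the form equals

$$2\langle\operatorname{Re}(UH)\operatorname{Re}(Uv)\rangle=\operatorname{Re}\langle U^2Hv\rangle+\operatorname{Re}\langle H\bar v\rangle .$$

The function $U^2Hv$ is regular and vanishes at zero, so its average is zero. The function $p/q$ has only negative Fourier modes, so $\langle H\bar v\rangle=\sum_jH_jh_j$. $\square$

*Proof of Theorem 4.1.*

**Step 1: first-order conditions and compactness.** Let $\hat s=s_{\hat F_T}$. Define a regular function $D_T$ and a constant $c_T$ by

$$\operatorname{Re}(D_T+c_T)=\sqrt T\,\frac{P_T-\hat s}{2\hat s^2}\ \text{ on the circle},\qquad\int D_T\,d\hat F_T=0 .$$

The derivative of $\mathcal L_T((1-t)\hat F_T+t\delta_\rho)$ at $t=0$ is $-2T^{-1/2}D_T(\rho)$. Thus

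$$D_T\le0\ \text{ on }\mathcal G_T,\qquad D_T=0\ \text{ on }\operatorname{supp}\hat F_T. \tag{7}$$

By definition, for regular $G$,

$$Z_T(G)-\mu_T(G)=2\langle\hat s^2\operatorname{Re}(D_T+c_T)\operatorname{Re}G\rangle. \tag{8}$$

The Fourier coefficients of $\hat s^{-2}$ are $O(e^{-\gamma|j|})$. By (6) and Lemma A.2, those of $\sqrt T(P_T-\hat s)$ are uniformly bounded in $L^1$. Hence $c_T$ and the Taylor coefficients of $D_T$ are uniformly bounded in $L^1$. By Montel's theorem, $D_T$ and $\sum_jZ_T(z^j)z^j$ are tight for locally uniform convergence in the open disc. Lemma A.2 also makes $\sqrt T\,d(\hat F_T)$ and $\nu_T$ tight.

It suffices to prove the assertions along a further subsequence of any subsequence. Choose one along which the true parameters converge and all these objects, together with $\hat F_T$, converge jointly in law. By Skorokhod's theorem we may assume almost sure convergence. Denote the limits by $D$, $c$, $Z$, $\nu_\infty$, $q_\infty$ and $M_\infty$. In Steps 2–5, order symbols hold along a sample path.

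Locally uniform convergence of power series permits passage to the limit against convergent coefficient sequences with uniform geometric decay. So (8) gives

$$\mu_T(G_T)\to Z(G)-\mathsf B(D+c,G) \tag{9}$$

whenever $G_T\to G$ uniformly near the closed disc. Here $\mathsf B$ is taken at the limiting parameters, and $\mathsf B(\cdot,G)$ is extended by continuity to functions analytic in the open disc. Lemma A.3 extends to such $H$ in the same way.

**Step 2: $q_\infty$ divides $D$.** By (7), $D\le0$ on $[0,b]$. Since $D_T''$ is bounded, linear interpolation shows that $E_T:=C\Delta_T^2-D_T\ge0$ on $[0,b-\Delta_T]$ for a suitable $C$. By Lemma A.1,

$$\int E_T\,dF^*=C\Delta_T^2+\int D_T\,d(\hat F_T-F^*)=O(T^{-1/2}).$$

Hence $E_T(\rho_k)=O(T^{-1/2})$ at every atom of $F^*$. In particular $D(0)=0$ if $\iota=1$.

Let $x\in(0,b)$ be the limit of exactly $m\ge1$ poles, indexed by $\mathcal K$. For $k\in\mathcal K$ we have $\prod_{j\in\mathcal K\setminus k}(\rho_k-\rho_j)^2\asymp\Pi_k$.

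Suppose $D$ vanishes at $x$ to order less than $2m$. The order is even, say $2l$ with $l\le m-1$. By Hurwitz's theorem, $E_T$ has $2l$ zeros near $x$. They come in conjugate pairs or are real with even multiplicity. Thus $E_T\asymp|Q_T|^2$ on a real neighborhood of $x$, for a monic complex polynomial $Q_T$ of degree $l$. Taking the divided difference of the monic polynomial $z^{m-1-l}Q_T(z)$ gives

$$1=\sum_{k\in\mathcal K}\frac{\rho_k^{m-1-l}Q_T(\rho_k)}{\prod_{j\in\mathcal K\setminus k}(\rho_k-\rho_j)}=O\Big(\sum_k\sqrt{r_k}\Big)\to0,$$

a contradiction. Therefore $D=q_\infty R_\infty/M_\infty^2$, where $R_\infty$ is analytic in the disc and nonpositive on $[0,b]$.

**Step 3: the limiting equation.** By Lemma A.3, the variables $\xi_j=Z(z^jq_\infty/M_\infty^2)$ are independent and standard normal. Let $X$ be their power series. For $x\in[0,b]$, apply (9) to $G_T(z)=q(z)/\{M(z)^2(1-xz)\}$. Lemma A.3 yields

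$$R_\infty(x)=X(x)-\int\frac{d\nu_\infty(\rho)}{1-x\rho}. \tag{10}$$

Also $\int D\,d\nu_\infty=\lim\int D_T\,d\nu_T=0$. So $\nu_\infty$ is carried by the zeros of $q_\infty R_\infty$. To obtain (3), we must show that it has no mass at a zero of $q_\infty$ where $R_\infty<0$.

First let $\iota=1$ and $R_\infty(0)<0$. Then $D'(0)<0$, so $D_T$ is eventually strictly decreasing on a fixed interval $[0,u]$. Since $D_T(0)\le0$, (7) gives $\hat F_T((0,u])=0$. As $q(0)=0$, it follows that $\nu_\infty(\{0\})=0$.

**Step 4: the fit near a cluster.** Let $x$, $m$ and $\mathcal K$ be as in Step 2, and suppose $R_\infty(x)<0$. Choose a small disc $V$ about $x$ whose closure contains no other zero of $D$. For large $T$, the function $D_T$ has exactly $2m$ zeros in $V$, all tending to $x$.

Consider a maximal string of $l$ consecutive grid points in $V$ at which $D_T=0$. At the two flanking grid points $D_T<0$. The number of real zeros between them, counted with multiplicity, is therefore even and at least $2\lceil l/2\rceil$. Consequently the support of $\hat F_T$ in $V$ splits into at most $m$ *cells*, each consisting of one grid point or two adjacent ones. If $\mathcal G_T=[0,b]$, each support point in $V$ is a multiple zero, and the same conclusion holds with one-point cells.

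Collapse each cell to its barycenter. Adding massless points at $x$ if needed, we obtain $m$ points $\rho'_k$ with masses $\theta'_k\ge0$. Collapsing changes smooth integrals by $O(\Delta_T^2)$. Lemma A.1, applied with a smooth cutoff, gives

$$\sum_{k\in\mathcal K}\theta'_k\,p(\rho'_k)-\sum_{k\in\mathcal K}\theta_k\,p(\rho_k)=O(T^{-1/2}) \tag{11}$$

for polynomials $p$ with bounded degree and coefficients.

Let $A(z)=\prod_{\mathcal K}(z-\rho_k)$ and $\tilde A(z)=\prod_{\mathcal K}(z-\rho'_k)$. Taking $p=\tilde AA/(z-\rho_k)$ in (11) gives $\tilde A(\rho_k)A'(\rho_k)=O(T^{-1/2})$. Hence

$$\frac{\tilde A(z)}{A(z)}=1+\sum_{k\in\mathcal K}\frac{e_k}{z-\rho_k},\qquad e_k=\frac{\tilde A(\rho_k)}{A'(\rho_k)}=O(r_k).$$

On the circle $|z-\rho_k|=Cr_k$, with $C$ large, the $k$th term has modulus at most $1/2$. Each other term is $O(r_j/\tau_j)=o(1)$. These circles bound disjoint discs, and by Rouché's theorem each contains one zero of $\tilde A$. After relabeling, $\rho'_k-\rho_k=O(r_k)$.

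Next take $p(z)=\prod_{j\in\mathcal K\setminus k}(z-\rho_j)(z-\rho'_j)$. Then $p(\rho_k)\asymp\Pi_k$ and $p(\rho'_k)=p(\rho_k)\{1+O(r_k/\tau_k)\}$. So (11) gives $\theta'_k-\theta_k=O(r_k/\tau_k)$. In particular, none of the $m$ points is massless. Finally,

$$\nu_T(V)\le C\sqrt T\int_VA^2\,d\hat F_T=O\Big(\sqrt T\sum_k\Pi_kr_k^2+\sqrt T\Delta_T^2\Big)=O\Big(\sum_kr_k\Big)+o(1)\to0 .$$

Thus $\nu_\infty(\{x\})=0$.

**Step 5: conclusion.** We have verified (3), so $\nu_\infty=\nu$ and $R_\infty=R$. This proves (iii). The limits of the poles are deterministic interior points. By Proposition 3.1(ii), the hypothesis of Step 4 holds almost surely at all of them.

There are therefore $K$ cells obeying (4), and the remaining support stays a positive distance from the poles. On that support $q/M^2$ is at least a positive multiple of $\rho^\iota$. Since $\nu_T$ is bounded, the integral of $\rho^\iota$ over the remaining support is $O(T^{-1/2})$.

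The remaining mass to the right of $T^{-1/8}$ is thus $O(T^{-3/8})$, which is too small to form a heavy run. Moreover, either $\tau_k\ge c_0$ or $\tau_k^3\ge\tau_k\Pi_k\ge\Lambda_T/\sqrt T$, so $\Delta_T=o(\tau_k)$. Distinct cells are therefore not adjacent. The cells are exactly the heavy runs, which proves (i) and (ii). $\square$

*Proof of Corollary 4.2.* With probability tending to one, $B_k$ contains the $k$th heavy run and meets no other. Since $B_k\subset[c_0/2,\infty)$, its remaining mass is $O_{\mathbb P}(T^{-1/2})$, and $T^{-1/2}\le r_k$. If $\varepsilon_T\to0$, Theorem 4.1(ii) shows that this mass is zero with probability tending to one.

For the last claim, let $g$ be 1-Lipschitz with $g(0)=0$. Then $|\int g\,d\hat F_T^{\rm rest}|\le\int\rho\,d\hat F_T^{\rm rest}=O_{\mathbb P}(T^{-1/2})$. The $k$th heavy run contributes $\theta_kg(\rho_k)+O_{\mathbb P}(T^{-1/2}+\Delta_T)$, uniformly in $g$. $\square$

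*Proof of Theorem 4.3.* Keep $\theta_0$ fixed and move the other parameters along the flow

$$\dot\rho_k=\frac1{\theta_k\Pi_k},\qquad\dot\theta_k=-\frac2{\Pi_k}\sum_{j\ge1,\ j\ne k}\frac1{\rho_k-\rho_j}.$$

For analytic $g$, the derivative of $\sum_k\theta_kg(\rho_k)$ is the sum of the residues of $g(z)/\prod_k(z-\rho_k)^2$ at the poles. This is the divided difference $g[\rho_1,\rho_1,\dots,\rho_K,\rho_K]$, which is bounded by $\|g^{(2K-1)}\|_\infty$. Thus the total mass is preserved and $\|\dot s\|_\infty\le C$.

Run the flow for time $t=\alpha T^{-1/2}\min\{1,\Lambda_T\}$, with $\alpha$ a small constant, and call the result $F^\dagger$. We have $t\le\alpha\tau_k\Pi_k$ for all $k$. As long as all weights and distances are within a factor two of their initial values, pole $k$ has moved by at most $C\alpha\tau_k$ and each weight by at most $C\alpha$. For small $\alpha$, the flow therefore exists up to time $t$ and changes all distances by factors $1+O(\alpha)$. This gives (i), and also $\rho_k(F^\dagger)-\rho_k\ge ct/\Pi_k$.

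The two covariance matrices have eigenvalues bounded above and below, and they differ by at most $Ct$ in operator norm. The Kullback–Leibler divergence is at most $CTt^2\le C\alpha^2$. For small $\alpha$ the total variation distance is at most $1/2$, and Le Cam's two-point argument gives (ii).

For (iii), we claim that $\max_k|\dot\theta_k|\ge c\max_k(\tau_k\Pi_k)^{-1}$ at all admissible configurations. Otherwise take a sequence along which the ratio tends to zero. Pass to a subsequence on which a fixed index $k^*$ attains the maximum on the right, and each $|\rho_j-\rho_{k^*}|/\tau_{k^*}$, $j\ge1$, is either bounded or divergent. The bounded group has at least two members, because $K\ge2$. Its rightmost member $k$ satisfies $\Pi_k=O(\Pi_{k^*})$ and $\sum_{j\ne k}(\rho_k-\rho_j)^{-1}\ge c'/\tau_{k^*}$. This contradiction proves the claim.

Along the flow, each $\dot\theta_k$ changes by $O(\alpha)/(\tau_k\Pi_k)$. For small $\alpha$, some weight therefore moves by at least $ct\sqrt T/\Lambda_T=c\alpha\min\{1,\Lambda_T^{-1}\}$. The two-point argument gives (iii). $\square$

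*Proof of Theorem 5.1.* We work along the subsequences of the proof of Theorem 4.1. Put $G_i=p_i/M^2$. For $\varepsilon>0$,

$$\mu_T(g_i)=\mu_T(G_i)+\int h_i^\varepsilon\,d\nu_T. \tag{12}$$

The left side is the normalized estimation error, up to the factor $\hat\theta_k/\theta_k\to1$ for a pole. The function $h_i^\varepsilon$ is bounded and is continuous except at $\rho_k\pm\varepsilon$, where $\nu$ has no mass almost surely. So the integral converges to $\int h_i^\varepsilon\,d\nu$.

For the run estimates use (12) with $\varepsilon_T=T^{-1/5}$, as Corollary 4.2 permits. Inside the window $h_i^{\varepsilon_T}$ is uniformly bounded, and the $\nu_T$-mass tends to zero. Outside it, $h_i^{\varepsilon_T}=h_i^0$ and the support of $\nu_T$ stays away from $\rho_k$. The integral converges to $\int h_i^0\,d\nu$.

By (9) and Lemma A.3, $\mu_T(G_i)\to Z(G_i)-c\,\mathsf B(1,G_i)$. Taking $G=1$ in (9) gives $c=Z(1)/\mathsf B(1,1)$. Hence

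$$\mu_T(G_i)\to N_i:=Z(G_i^\circ),\qquad G_i^\circ=G_i-\frac{\mathsf B(1,G_i)}{\mathsf B(1,1)} .$$

We have $G_i^\circ=p/M^2$ for some $p$ of degree less than $n$. By Lemma A.3, $N$ is independent of $(\xi_j)$, and so of $\nu$.

It remains to identify the covariance of $N$. Let $\mathcal V$ be the space of cosine polynomials of degree less than $n$, divided by $|q|^2$. It contains the $n$ linearly independent functions $\phi(\rho_k,\cdot)$, $\partial_\rho\phi(\rho_k,\cdot)$ and, if $\iota=1$, the constant. These therefore span $\mathcal V$, and the elements with average zero are the combinations of the derivatives $\partial_js$ in the free parameters.

The function $s^{*2}\operatorname{Re}G_i^\circ=\operatorname{Re}(p\bar M^2)/|q|^2$ lies in $\mathcal V$ and has average zero. So it equals $\sum_ja_{ij}\partial_js$ for some matrix $a$. Since $G_i$ interpolates $g_i$ at the zeros of $q$,

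$$\partial_j\eta_i=\langle\partial_js\,\operatorname{Re}G_i^\circ\rangle=2(a\mathcal I)_{ij}.$$

It follows that $\operatorname{Cov}N=4a\mathcal Ia'=\Sigma$.

By Proposition 3.1, $\int h_i^\varepsilon\,d\nu$ is zero with positive probability. It is also nonzero with positive probability, because $\nu$ can be a single atom outside the window. It is thus not Gaussian, and by Cramér's decomposition theorem neither is $L_i^\varepsilon$. The strict inequality for the second moment follows too.

Finally, for $\varepsilon>0$, Lemma A.1 gives

$$|\hat\eta_i^\varepsilon-\eta_i|\le C_\varepsilon\,d(\hat F_T). \tag{13}$$

For a pole with $\hat\theta_k<\theta_k/2$, use $|\hat\rho_k-\rho_k|\le1\le2|\hat\theta_k-\theta_k|/\theta_k$. Lemma A.2 now supplies uniform integrability, so second moments converge. $\square$

*Proof of Theorem 5.2.* Let $(j,a)=(1,\kappa_k/\theta_k)$ for the pole and $(j,a)=(2,\kappa_k)$ for the weight. By (5), $|h_i^0(x)|\sim a|x-\rho_k|^{-j}$ as $x\to\rho_k$, and $|h_i^0(x)|\le C|x-\rho_k|^{-j}$ on $[0,b]$.

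The function $h_i^\varepsilon$ equals $h_i^0$ outside the window and is bounded inside it, uniformly in $\varepsilon$. The variable $N_i$ and the endpoint atoms of $\nu$ contribute $O(1)$ in $L^2$. By Proposition 3.1(iii), the interior atoms contribute a sum with second moment

$$\int(h_i^\varepsilon)^2\lambda_2\,dx+O\Big(\Big\{\int|h_i^\varepsilon|\,dx\Big\}^2\Big).$$

The first term is asymptotic to $2a^2\lambda_2(\rho_k)\,\varepsilon^{1-2j}/(2j-1)$. The second is $O(\log^2\varepsilon)$ for $j=1$ and $O(\varepsilon^{-2})$ for $j=2$. This proves the first assertion.

For the tails, put $u=t^{-3/(4j)}$. The expected number of pairs of atoms within $u$ of $\rho_k$ is $O(u^2)=o(t^{-1/j})$. The other atoms and $N_i$ contribute at most $Ct^{3/4}|\nu|+|N_i|$, which exceeds $t^{7/8}$ with probability $o(t^{-1})$. Up to $o(t^{-1/j})$, the probability $\mathbb P(|L_i^0|>t)$ therefore lies between the expected numbers of atoms within $u$ of $\rho_k$ that satisfy $w|h_i^0(x)|>t\pm t^{7/8}$. By dominated convergence, both are asymptotic to

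$$2\int_0^\infty(aw/t)^{1/j}\lambda(\rho_k,w)\,dw .\qquad\square$$

*Proof of Proposition 5.3.* The upper bound follows from (13) and Lemma A.2.

For the example, repeat Steps 1–3 of the proof of Theorem 4.1 with the normalization $\sqrt T$ replaced by $\Delta_T^{-2}$. Lemma A.2 still gives tightness, and now $Z=0$ and $X=0$. Divisibility in Step 2 follows directly from $D\le0$ and $D(0)=D(\rho_1)=0$.

On the grid, $(\rho-\rho_1)^2\ge\Delta_T^2/16$. Since $\hat F_T\Rightarrow F^*$,

$$w:=\nu_\infty(\{\rho_1\})\ge\frac{\theta_1\rho_1}{16M(\rho_1)^2}.$$

By (10), $R_\infty<0$ on $[0,b]$, and Step 3 then gives $\nu_\infty=w\delta_{\rho_1}$. As in the proof of Theorem 5.1, with $N=0$, we obtain $\Delta_T^{-2}(\hat\eta_i^\varepsilon-\eta_i)\to w\,h_i^\varepsilon(\rho_1)$.

Here $p_i(x)/x$ is affine, so $h_i^\varepsilon(\rho_1)=\frac12(g_iM^2/x)''(\rho_1)$. Write $M(z)=\sigma(1-\vartheta z)$ with $|\vartheta|<1$. The value is $\sigma^2/\rho_1^3>0$ for the weight and $\sigma^2(\vartheta^2-\rho_1^{-2})/\theta_1<0$ for the pole. $\square$

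## B Atoms of the spurious measure

We use the weighted Kac–Rice formula in the following form.

**Lemma B.1.** *Let $\Psi$ be a Gaussian field from an open set $O\subset\mathbb R^d$ to $\mathbb R^d$, with $C^2$ paths and nonsingular covariance at each point. Let $X$ be a continuous process on a compact interval, jointly Gaussian with $\Psi$. If $p_t$ is the density of $\Psi(t)$, then for Borel $g\ge0$,*

$$\mathbb E\sum_{t:\Psi(t)=0}g(t,X)=\int_O\mathbb E\big[\,|\det\Psi'(t)|\,g(t,X)\mid\Psi(t)=0\big]\,p_t(0)\,dt .$$

*Proof.* For bounded continuous $g$ and compact sets of $t$, see Azaïs and Wschebor (2009, Theorems 6.2 and 6.4, Proposition 6.5). Both sides define measures in $(t,X)$ that are finite over compact sets of $t$. The identity therefore extends to Borel $g$. $\square$

*Proof of Proposition 3.1.* (i) The double integral in (2) equals

$$\mathcal E(\nu)=\sum_{j\ge0}\Big(\int x^j\,d\nu\Big)^2\ge|\nu|^2 .$$

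So (2) is weakly continuous, coercive and strictly convex. Its necessary and sufficient optimality conditions are (3). They imply $|\nu|^2\le\mathcal E(\nu)=\int X\,d\nu$, so $|\nu|\le\max_{[0,b]}|X|$, which has all moments.

Almost surely $\xi_j\not\to0$, so $R\not\equiv0$ and $R$ has finitely many zeros in $[0,b]$. Finally, $\nu=0$ when $X\le0$ on $[0,b]$. This has positive probability because $\xi_0$ can be arbitrarily negative.

For the remaining parts, fix $l\ge1$ and $E\subset\{0,b\}$. Take distinct interior nodes $x_1,\dots,x_l$ with multiplicity $n_i=2$, and the points of $E$ as further nodes with multiplicity $n_i=1$. Give every node a mass $w_i$. The masses and interior locations form a vector $t$ of dimension $d=2l+|E|$. Put

$$R_t(z)=X(z)-\sum_i\frac{w_i}{1-x_iz},\qquad\Psi(t)=\big((R_t(x_i))_{\text{all }i},\ (R_t'(x_i))_{i\le l}\big).$$

(ii) If $R(x)=0$ at an interior point, then also $R'(x)=0$. Adjoin $x$ to the atoms of $\nu$, with mass zero if necessary. Then $\Psi(t)=0$ for some $l$, $E$ and $t$ with $x_1=x$. Given $(\xi_j)_{j\ge d}$, Hermite interpolation expresses $(\xi_0,\dots,\xi_{d-1})$ as a smooth function of the other $d-1$ coordinates of $t$. The range of this function is a Lebesgue null set. There are countably many pairs $(l,E)$, so the event has probability zero.

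(iii) Restrict to positive masses. By (3), $\nu=\sum_iw_i\delta_{x_i}$ exactly when $\Psi(t)=0$ and $R_t\le0$ on $[0,b]$. We apply Lemma B.1 with this inequality included in the weight.

The covariance $\Gamma$ of $\Psi(t)$ is the Gram matrix in the Hardy space $H^2$ of the kernels $(1-x_iz)^{-1}$ and of their $x_i$-derivatives for $i\le l$. The mean of $\Psi(t)$ is $-\Gamma(w,0)'$. Hence

$$p_t(0)=(2\pi)^{-d/2}(\det\Gamma)^{-1/2}e^{-\mathcal E/2},\qquad\mathcal E=\sum_{i,j}\frac{w_iw_j}{1-x_ix_j}\ge\sum_iw_i^2 .$$

Let $W(z)=\pm\prod_i\{(z-x_i)/(1-x_iz)\}^{n_i}$, with the sign chosen so that $W\ge0$ on $[0,b]$. The functions $z^jW$, $j\ge0$, form an orthonormal basis of the orthogonal complement of those kernels and derivatives. Given $\Psi(t)=0$, the function $R_t$ therefore has the law of $WX$. This is the real analogue of a conditioning identity of Peres and Virág (2005).

At a zero of $\Psi$,

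$$-\Psi'(t)=\Gamma\operatorname{diag}(1,\dots,1,w_1,\dots,w_l)+\operatorname{diag}\big(0,\dots,0,-R_t''(x_1),\dots,-R_t''(x_l)\big).$$

For $S\subset\{1,\dots,l\}$, let $S^c$ be its complement in that set. Let $\Gamma_S$ be the principal submatrix that keeps all value coordinates and the derivative coordinates in $S$. Expand the determinant in these minors; on $\{R_t\le0\}$ every term is nonnegative. Lemma B.1 gives the following density for labeled configurations, each measure being counted $l!$ times:

$$p_{l,E}(t)=\frac{e^{-\mathcal E/2}}{(2\pi)^{d/2}}\sum_S\frac{\det\Gamma_S}{\sqrt{\det\Gamma}}\prod_{i\in S}w_i\prod_{i\in S^c}W''(x_i)\ \mathbb E\Big[\mathbf 1\{\max_{[0,b]}X\le0\}\prod_{i\in S^c}|X(x_i)|\Big]. \tag{14}$$

We check that (14) stays bounded when nodes merge. Put $\beta_{ij}=|x_i-x_j|/(1-x_ix_j)<1$. The confluent Cauchy determinant and direct differentiation give

$$\det\Gamma=\prod_i(1-x_i^2)^{-n_i^2}\prod_{i<j}\beta_{ij}^{2n_in_j},\qquad W''(x_i)=\frac2{(1-x_i^2)^2}\prod_{j\ne i}\beta_{ij}^{n_j}\quad(i\le l).$$

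The formula for $\det\Gamma_S$ is the same, with $n_i$ replaced by $n_i'=1+\mathbf 1\{i\in S\}$. In the term of (14) indexed by $S$, the total exponent of $\beta_{ij}$ is

$$2n_i'n_j'-n_in_j+(n_i-n_i')n_j+(n_j-n_j')n_i=n_i'n_j'+(n_i-n_i')(n_j-n_j')\ge1 .$$

So each term extends continuously to coincident nodes. By Hölder's inequality, the expectation in (14) is at most $C^ll^{l/2}$. Consequently

$$p_{l,E}(t)\le C^l\,l^{l/2}\prod_i\chi(w_i).$$

The intensity of the interior atoms is

$$\lambda(x_1,w_1)=\sum_E\sum_{l\ge1}\frac1{(l-1)!}\int p_{l,E},$$

where all coordinates except $(x_1,w_1)$ are integrated out. The pair intensity is the analogous sum over $l\ge2$, with $(l-2)!$ in place of $(l-1)!$. Since $\sum_lC^ll^{l/2}/(l-2)!<\infty$ for every $C$, both stated bounds follow, and dominated convergence gives continuity. The term $p_{1,\emptyset}$ is the density of the event $\nu=w\delta_x$. It is positive by (14) and part (i), so $\lambda>0$. $\square$
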